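\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[round]{natbib}

\newcommand{\ant}{\mathrm{ant}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\lin}{\mathrel{\text{---}}}
\newcommand{\hr}{\mathrel{\ast\!\!\to}}
\newcommand{\hl}{\mathrel{\leftarrow\!\!\ast}}
\newcommand{\arc}{\leftrightarrow}
\newcommand{\feeds}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{alg}{Algorithm}

\begin{document}

\noindent{\Large\bf Representational Markov Equivalence for All Loopless Mixed Graphs}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf ABSTRACT}: Sadeghi (2011) studied when a maximal ancestral graph is Markov equivalent to a directed acyclic graph or to a regression chain graph. We solve both problems for an arbitrary loopless mixed graph, which may contain directed cycles, and we correct the earlier condition for regression chain graphs. The same method treats undirected, bidirected, LWF chain, maximal ancestral and maximal anterial graphs as target classes. For each class we give necessary and sufficient conditions and construct an equivalent member when one exists. On $n$ nodes, the problems for directed acyclic, undirected and LWF chain graphs are solved in time $O(n^5)$. The others are coNP-complete, but are solved in time $O(2^{\kappa}n^6)$, where $\kappa$ is the number of cyclic components. Under the exponential time hypothesis the dependence on $\kappa$ cannot be made subexponential.

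\medskip
\noindent{\it Key words}: anterial graph, chain graph, directed cycle, Markov equivalence, maximal ancestral graph, regression chain graph.

\section{Introduction}

\paragraph{Background and motivation.} Latent variables, selection and feedback lead to graphs with lines, arrows and arcs, possibly with directed cycles. The independencies of such a graph can sometimes be described exactly by a much simpler one, for example a directed acyclic graph (DAG) or a regression chain graph (RCG). The factorisations and fitting methods of the simpler class then apply to the independence model. \citet{sad11} called the question of when this happens \emph{representational Markov equivalence}. His main results, Theorems 3 and 4 of that paper, address it when the given graph is a maximal ancestral graph (MAG) and the target is a DAG or an RCG.

\paragraph{Questions answered here.} We let the given graph $G$ be any loopless mixed graph (LMG), read with the separation criterion of \citet{ls18}. This criterion agrees with $m$-separation on MAGs. From $G$ we compute in polynomial time a graph $G^*$ that depends only on the independence model, and we use it to obtain the following.
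\begin{description}
\item[1) Conditions for DAGs and MAGs:] Theorem \ref{thm:dag} characterises the LMGs that are Markov equivalent to a DAG, and those that are Markov equivalent to a MAG.
\item[2) Conditions for RCGs:] Theorem \ref{thm:rcg} does the same for RCGs. It is of interest already for MAGs, because a four-node example shows that the condition in Theorem 4 of \citet{sad11} is not necessary.
\item[3) Algorithms:] Whenever the conditions hold, an equivalent graph of the required type is obtained by adding arrowheads to $G^*$.
\item[4) Complexity:] Theorem \ref{thm:cx} shows, for every target class considered, either that the problem is polynomial or that it is coNP-complete. In particular, equivalence to some DAG is decidable in polynomial time for all LMGs, whereas equivalence to some RCG or some MAG is coNP-complete.
\end{description}

\paragraph{Earlier results.} Criteria for the equivalence of two given MAGs are due to \citet{zhao05}, \citet{ali09} and \citet{hu20}. For two given directed graphs with cycles, see \citet{ric97} and \citet{cla23}. Representational questions were answered by \citet{pw94} for bidirected graphs, by \citet{amp97} for LWF chain graphs, and by \citet{son15} for the passage between different kinds of chain graphs. The given graph is acyclic in all three. Our chordality condition is the one that \citet{amp97} found for chain graphs.

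The closest recent work is that of \citet{ms26}, who use the same graphs and the same separation criterion. They call a graph separable if each non-adjacent pair can be separated, and they show that separable, acyclic and anterial graphs yield the same independence models. They characterise equivalence of separable graphs, represent each equivalence class by a graph that retains only what they call induced arrowheads, and characterise the graphs equivalent to an undirected graph by the absence of inducing vertices. The graph $G^*$ rests on the same idea, that of reading arrowheads from nodes which destroy separations. Representatives with few arrowheads or arcs go back to \citet{fry90}, \citet{zs05} and \citet{dr08}. We therefore claim no priority for the existence of a canonical representative or for the undirected case, although we prove the versions that we need. Our contributions are Theorems \ref{thm:chain} and \ref{thm:fpt}, which decide whether a graph with cycles is equivalent to $G^*$, and Theorems \ref{thm:dag}--\ref{thm:cx}. A precedent for the hardness result is the theorem of \citet{mh22} that Markov equivalence is coNP-complete for certain graphs describing local independence of stochastic processes.

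\paragraph{Structure of the paper.} Section 2 fixes the graph terminology, and Section 3 introduces the subclasses and the separation criterion. Section 4 defines $G^*$. Section 5 determines when a graph is Markov equivalent to $G^*$. Section 6 contains the algorithms, the conditions for each target class and the complexity results. Section 7 collects these in a table.

\section{Loopless mixed graphs}

\paragraph{Graphs.} An LMG has a finite node set $V$, with $n=|V|$. Its edges join distinct nodes and are \emph{lines} $u\lin v$, \emph{arrows} $u\to v$ or \emph{arcs} $u\arc v$. Two nodes may be joined by any subset of the four possible edges. Each end of an edge is an \emph{arrowhead} or a \emph{tail}, and $u\hr v$ denotes an edge with an arrowhead at $v$. The \emph{skeleton} is the undirected graph with the same adjacencies. A path is \emph{chordless} if only consecutive nodes on it are adjacent. A \emph{V-configuration} is a path $\langle a,b,c\rangle$. It is \emph{unshielded} if $a$ and $c$ are not adjacent, a \emph{collider} if $a\hr b\hl c$, and a \emph{non-collider} otherwise.

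\paragraph{Anterior sets and components.} An \emph{anterior path} from $u$ to $v$ consists of lines and of arrows pointing towards $v$. We write $u\le_G v$ if there is such a path, allowing $u=v$. Let $\ant_G(S)$ be the set of nodes $u$ with $u\le_G s$ for some $s\in S$. A set $W$ is \emph{anterior} if $\ant_G(W)=W$. We drop subscripts when the graph is clear.

The \emph{components} of $G$ are the classes of the relation $u\le v\le u$. A component is \emph{cyclic} if an arrow joins two of its nodes, and $\kappa$ denotes the number of cyclic components. A non-cyclic component is connected by lines. A component contained in an anterior set $W$ is \emph{terminal} in $W$ if it is maximal there with respect to $\le$. Removing it from $W$ leaves an anterior set, and all edges between it and the rest of $W$ have arrowheads at the component.

\paragraph{Sections and collider walks.} A walk may repeat nodes and edges. We call each occurrence of a node an \emph{entry}; all entries but the first and the last are \emph{inner}. The \emph{sections} of a walk are its maximal subwalks consisting of lines, possibly single entries. A section $\rho$ is a \emph{collider section} if it occurs as $a\hr\rho\hl b$. Entries outside collider sections are called \emph{free}. By following arrows along the walk one sees that every entry is anterior to an endpoint or to a collider section.

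A \emph{collider walk} is a walk with at least one edge and no free inner entry. Thus it is either a single edge, or a walk whose first and last edges have arrowheads at their inner ends and whose other edges are arcs or lines. For $W\subseteq V$, the \emph{moral graph} $M_G(W)$ is the undirected graph on $W$ in which two distinct nodes are adjacent if a collider walk inside $W$ joins them. It can only gain edges as $W$ grows. On any walk inside $W$, consecutive free entries are equal or adjacent in $M_G(W)$. Paths cannot replace walks in this definition, as $x\arc c\arc x\lin b\leftarrow y$ shows.

\section{Subclasses and their independence interpretation}

\paragraph{The separation criterion.} A walk is \emph{connecting given $C$} if each collider section meets $C$ and no free entry is in $C$. For disjoint sets $A,B,C$, we write $A\perp_G B\mid C$ if no such walk joins $A$ and $B$ \citep{ls18}. This is $m$-separation for MAGs and summary graphs, $d$-separation for directed graphs, and the LWF criterion for chain graphs. When arrowheads meet lines, it can differ from $m$-separation applied to paths, which we do not consider. If $x,y\in W$, then $x\perp y\mid W$ abbreviates $x\perp y\mid W\setminus\{x,y\}$. Two distinct nodes are \emph{separable} if some set separates them. A graph is \emph{maximal} if all non-adjacent pairs are separable.

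\paragraph{Subclasses of LMGs.} A graph is \emph{anterial} \citep{sad16} if it has no multiple edges and an edge $uv$ has a tail at $u$ exactly when $u\le v$. Such a graph has no cyclic components, and the marks on an edge depend only on the components of its endpoints. A \emph{chain graph} (CG) is an anterial graph without arcs. A MAG is a maximal anterial graph with no arrowhead at an endpoint of a line. An RCG is a graph with no multiple edges, no arrowhead at an endpoint of a line, and no cycle $v_0\hr v_1\hr\cdots\hr v_0$ containing an arrow. Undirected graphs (UGs) have only lines, and bidirected graphs (BGs) have only arcs. We use the standard facts that CGs are maximal, that DAGs, UGs and BGs are RCGs, and that RCGs are MAGs; see \citet{fry90} and \citet{sad11}. All our target classes thus consist of maximal anterial graphs.

\paragraph{Moralisation.} The following lemma is familiar for the acyclic classes \citep{sb98,rs02}. We give the proof to make clear that cycles do no harm.

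\begin{lemma}\label{lem:moral}
In any LMG, $A\perp B\mid C$ if and only if $C$ separates $A$ from $B$ in $M(D)$, where $D=\ant(A\cup B\cup C)$. In particular, for distinct $x,y$ in an anterior set $W$, we have $x\perp y\mid W$ if and only if $x$ and $y$ are not adjacent in $M(W)$.
\end{lemma}
\begin{proof}
A connecting walk lies in $D$, and its free entries give a walk in $M(D)$ that avoids $C$.

Conversely, a path from $A$ to $B$ in $M(D)$ that avoids $C$ expands to a walk inside $D$ with no free entry in $C$. Among such walks from $A$ to $B$, take one with the fewest collider sections missing $C$. Suppose that $s$ lies on such a section. Take a shortest anterior path from $s$ to $A\cup B\cup C$, ending at $t$. If $t\in C$, insert at $s$ this path followed by its reverse. If $t\in A$, replace the part of the walk before $s$ by the reversed path. If $t\in B$, replace the part after $s$ by the path. In each case no free entry is in $C$, and fewer collider sections miss $C$. This is a contradiction, so the walk is connecting.
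\end{proof}

Call a walk between nodes of $W$ \emph{$W$-open} if each collider section meets $W$ and no free inner entry is in $W$.

\begin{lemma}\label{lem:open}
For any set $W$ and distinct $x,y\in W$, we have $x\not\perp y\mid W$ if and only if a $W$-open walk joins $x$ and $y$.
\end{lemma}
\begin{proof}
The free entries of a $W$-open walk give a walk in $M(\ant(W))$ avoiding $W\setminus\{x,y\}$, so Lemma \ref{lem:moral} applies. Conversely, on a connecting walk, the part from the last free entry $x$ to the next free entry $y$ is $W$-open.
\end{proof}

\begin{lemma}\label{lem:term}
Let $\tau$ be a non-cyclic terminal component of an anterior set $W$. If distinct nodes $x,y\in W\setminus\tau$ both have neighbours in $\tau$ in the graph $M(W)$, then they are adjacent in $M(W)$.
\end{lemma}
\begin{proof}
Stop the collider walks from $x$ and from $y$ at their first entries in $\tau$. Both then end with an arrowhead. Joining them by lines of $\tau$ gives a collider walk.
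\end{proof}

\section{Markov equivalence and the canonical graph}

\paragraph{Markov equivalence.} Two graphs on $V$ are \emph{Markov equivalent}, written $G\equiv H$, if they have the same separations.

\paragraph{Nodes excluded from separators.} Suppose that $x\perp y\mid C$. By Lemma \ref{lem:moral}, $x\perp y\mid W$ for every anterior set $W$ with $\{x,y\}\subseteq W\subseteq\ant(C\cup\{x,y\})$. Hence $x$ and $y$ are separable if and only if $x\perp y\mid\ant(x,y)$. For a separable pair put
\[
Z_G(x,y)=\{v\in V:\ x\not\perp_G y\mid \ant_G(x,y,v)\}.
\]
By the same observation, $Z_G(x,y)$ consists of the nodes other than $x$ and $y$ that lie in no separator of $x$ and $y$. It therefore depends only on the separations of $G$. It is disjoint from $\ant_G(x,y)$. If it contains $u$ and $u\le_G v$, then it contains $v$.

\paragraph{Definition of the canonical graph.} Write $u\preceq v$ if every set $Z_G(x,y)$ that contains $u$ also contains $v$. The \emph{canonical graph} $G^*$ has one edge between each inseparable pair $u,v$ of $G$. This edge has a tail at $u$ if $u\preceq v$, and an arrowhead at $u$ otherwise.

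Three properties are immediate. Equivalent graphs have the same canonical graph. The graph $G^*$ is anterial, because $\preceq$ is transitive. Finally, an edge $uv$ of $G$ with a tail at $u$ gives such an edge of $G^*$, so $u\le_G v$ implies $u\le_{G^*}v$.

A graph need not be equivalent to its canonical graph. In the familiar feedback graph $a\to b\rightleftarrows c\leftarrow d$, the only separable pair is $a,d$, and $Z(a,d)=\varnothing$. The canonical graph is then the UG that lacks only the edge $ad$, and it does not have the separation $a\perp d\mid\varnothing$.

\section{Markov equivalence to the canonical graph}

\subsection{Maximal anterial graphs}

\paragraph{Minimal collider walks.} A collider walk in an anterial graph is \emph{minimal} if its endpoints are distinct and non-adjacent, and no deletion of inner entries leaves the node sequence of a collider walk. This extends the minimal collider paths of \citet{zhao05}; compare the minimal inducing walks of \citet{ms26}. Unshielded colliders are minimal collider walks.

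\begin{lemma}\label{lem:sec}
Let $a\hr s_1\lin\cdots\lin s_r\hl b$, with $r\ge2$, be part of a minimal collider walk in an anterial graph. Then it is a path whose only possible chord is $ab$.
\end{lemma}
\begin{proof}
A repetition or a chord among the $s_i$ would allow a deletion, since such a chord is a line. The nodes $a$ and $b$ are outside the component of the $s_i$. An edge $as_i$ with $i>1$ would have the same marks as $as_1$ and would allow a deletion. The same holds for $bs_i$ with $i<r$. In particular $a\ne b$.
\end{proof}

\paragraph{Adding and removing arrowheads.} The next lemma is used for the canonical graph and for each of our algorithms.

\begin{lemma}\label{lem:heads}
Let $H$ and $K$ be anterial graphs with the same skeleton, such that every arrowhead of $K$ is in $H$. Suppose that
\begin{description}
\item[(a)] every arrowhead at an inner entry of a minimal collider walk of $H$ is in $K$;
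\item[(b)] every minimal collider walk of $K$ is a collider walk in $H$;
\item[(c)] if $a,v$ are distinct and non-adjacent and $u\le_K v$, then $a\perp_H v\mid\ant_H(a,v,u)$.
\end{description}
Then $H\equiv K$. If $K$ is maximal, then (c) follows from (a) and (b).
\end{lemma}
\begin{proof}
Note that $u\le_H v$ implies $u\le_K v$. By (a) and (b), $M_H(W)=M_K(W)$ for every $W$; denote this graph by $M(W)$. The last assertion follows, since $\ant_H(a,v,u)\subseteq\ant_K(a,v)$ in (c).

Fix $A,B,C$ and let $D=\ant_K(A\cup B\cup C)$. Let $W$ be $H$-anterior with $A\cup B\cup C\subseteq W\subsetneq D$. We shall find a larger $H$-anterior set $W'\subseteq D$ such that $C$ separates $A$ from $B$ in $M(W')$ exactly when it does so in $M(W)$. Starting at $\ant_H(A\cup B\cup C)$ and iterating, we then obtain the result from Lemma \ref{lem:moral}.

\emph{Choice of $W'$.} There is an edge $uv$ with $u\notin W$, $v\in W$ and a tail at $u$ in $K$. Choose one with $u$ minimal for $\le_H$. In $H$ this edge has an arrowhead at $u$. Let $\tau$ be the component of $u$ in $H$, and put $W'=W\cup\tau\subseteq D$. Suppose that $p\to t$ in $H$, with $t\in\tau$ and $p\notin W$. The collider walk $p\to t\lin\cdots\lin u\hl v$ and (c) show that $p$ is adjacent to $v$. As $p\le_K v$, this contradicts the choice of $u$. Hence $W'$ is $H$-anterior, and $\tau$ is terminal in it.

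\emph{The subgraph of $M(W')$ induced by $W$ is $M(W)$.} Take a minimal collider walk of $H$ inside $W'$ between $x,y\in W$, and suppose that it visits $\tau$, first at $t$. Let $a$ be the last entry before $t$ that is either the first entry or outside $\ant_H(v)$. Its successor $a'$ lies in $\ant_H(v)\cup\tau$, so $a'\le_K v$. The edge $aa'$ is not a line of $H$, by the choice of $a$. It therefore has an arrowhead at $a'$ in $H$, and by (a) in $K$. Thus $a'\not\le_K a$, and so $v\not\le_K a$. In particular $a\ne v$.

Follow the walk from $a$ to $t$, then lines to $u$, then the edge $uv$. This is a collider walk of $H$ inside $\ant_H(a,v,u)$, so $a$ and $v$ are adjacent by (c). In $H$ their edge has an arrowhead at $v$, because $v\not\le_H a$. It also has one at $a$ if $a$ is not the first entry, because then $a\notin\ant_H(v)$. We have obtained a collider walk from $x$ through $a$ to $v$, inside $W$, that ends with an arrowhead. The same construction applies from $y$. Joining the two walks at $v$ shows that $x$ and $y$ are adjacent in $M(W)$.

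Finally, by Lemma \ref{lem:term}, the nodes of $\tau$ can be deleted from any path of $M(W')$ between nodes of $W$. What remains is a path of $M(W)$. So $W'$ has the required property.
\end{proof}

\begin{prop}\label{prop:can}
Every maximal anterial graph $H$ is Markov equivalent to $H^*$. The two graphs have the same skeleton and the same unshielded colliders, and every arrowhead of $H^*$ is in $H$.
\end{prop}
\begin{proof}
The skeletons agree by maximality, and tails of $H$ are tails of $H^*$. We check the conditions of Lemma \ref{lem:heads} with $K=H^*$. Condition (a) also gives the statement about unshielded colliders.

(a) We adapt the discriminating path argument of \citet{ali09}. Let $\rho$ be a collider section of a minimal collider walk of $H$. From each section to the left of $\rho$ take the entry nearest to $\rho$, and call these entries $x_1,x_2,\dots$, moving away from $\rho$. Let $y_1$ be the entry just to the right of $\rho$. Call an edge $x_ty_1$ a \emph{shortcut} if it has an arrowhead at each of these two entries that is inner. By minimality there is no shortcut.

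We claim that, possibly after reversing the walk, there is a $p$ such that $x_p$ and $y_1$ are distinct and non-adjacent, and $x_t\le_H y_1$ for all $t<p$. If $p=1$ fails, then $x_1$ and $y_1$ are equal or are joined by an edge that is not a shortcut. In both cases one of them is inner and anterior to the other, and we may assume that it is $x_1$. Now suppose that $x_t$ is inner and $x_t\le_H y_1$. The edge from $x_{t+1}$ has an arrowhead at the section of $x_t$. Hence $x_t\not\le_H x_{t+1}$, and so $y_1\not\le_H x_{t+1}$. In particular $x_{t+1}\neq y_1$. If they are not adjacent, take $p=t+1$. Otherwise their edge has an arrowhead at $y_1$ and is not a shortcut, so $x_{t+1}$ is inner and $x_{t+1}\le_H y_1$. The walk is finite, so the claim follows.

The part from $x_p$ to $y_1$ is a collider walk whose entries outside $\rho$ lie in $\ant_H(x_p,y_1)$. Therefore $Z_H(x_p,y_1)$ contains $\rho$ but contains neither $x_1$ nor $y_1$. Both arrowheads at $\rho$ are thus in $H^*$.

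(b) Since $H$ has all arrowheads of $H^*$, it suffices to consider a part $a\hr s_1\lin\cdots\lin s_r\hl b$, $r\ge2$, of a minimal collider walk of $H^*$ and to show that its lines are lines of $H$. Read this path in $H$. Take the first edge after $as_1$ with an arrowhead at its left end, and the last earlier edge with an arrowhead at its right end. They bound a subpath $u\hr\rho\hl w$ in which $\rho$ consists of lines of $H$. If this is not the whole path, then $u$ and $w$ are non-adjacent by Lemma \ref{lem:sec}. Then $\rho\subseteq Z_H(u,w)$, so both arrowheads at $\rho$ are in $H^*$. But one of the two edges is a line of $H^*$, a contradiction.

(c) If $u\le_{H^*}v$, then $u\preceq v$. As $v\notin Z_H(a,v)$, we have $u\notin Z_H(a,v)$.
\end{proof}

\begin{coro}\label{cor:can}
An LMG $G$ is Markov equivalent to a maximal anterial graph if and only if $G\equiv G^*$. In that case $G^*$ is maximal, and every maximal anterial graph equivalent to $G$ has the skeleton, the unshielded colliders and all the arrowheads of $G^*$.
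\end{coro}
\begin{proof}
If $G\equiv H$ with $H$ maximal anterial, then $G^*=H^*\equiv H$, and Proposition \ref{prop:can} applies. If $G\equiv G^*$, then the anterial graph $G^*$ is maximal by the definition of its skeleton.
\end{proof}

\subsection{Arbitrary loopless mixed graphs}

\paragraph{Canonical graphs without arcs.} It remains to decide whether $G\equiv G^*$. When $G^*$ has no arcs, three checks for each missing edge suffice, whatever cycles $G$ has.

\begin{theorem}\label{thm:chain}
Let $G$ be an LMG such that $K=G^*$ has no arcs. Then $G\equiv K$ if and only if every pair $x,y$ of non-adjacent nodes of $K$ satisfies
\begin{description}
\item[(E1)] $x\perp_K y\mid\ant_G(x,y)$;
\item[(E2)] $Z_K(x,y)=Z_G(x,y)$;
\item[(E3)] $x\perp_G y\mid V\setminus Z_G(x,y)$.
\end{description}
\end{theorem}
\begin{proof}
The graph $K$ is a CG, so a collider walk between non-adjacent nodes $x,y$ has the form $x\to\rho\leftarrow y$ for a single section $\rho$. Hence, for any set $W$ containing $x$ and $y$,
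\begin{equation}\label{eq:z}
x\text{ and }y\text{ are adjacent in }M_K(\ant_K(W))\iff W\cap Z_K(x,y)\ne\varnothing .
\end{equation}

($\Rightarrow$) Conditions (E1) and (E2) follow from Section 4. The set $V\setminus Z_K(x,y)$ is $K$-anterior, so \eqref{eq:z} and Lemma \ref{lem:moral} give (E3).

($\Leftarrow$) Let $W$ be $G$-anterior and $D=\ant_K(W)$. Nodes of $W$ that are adjacent in $K$ are inseparable in $G$, so they are adjacent in $M_G(W)$. Any other pair $x,y\in W$ is adjacent in $M_G(W)$ exactly when $W$ meets $Z_G(x,y)$. Here one direction is the definition of $Z_G$, and the other is (E3), as $V\setminus Z_G(x,y)$ is $G$-anterior. By (E2) and \eqref{eq:z}, $M_G(W)$ is therefore the subgraph of $M_K(D)$ induced by $W$.

We claim that if a $W$-open walk $\omega$ of $K$ joins distinct nodes $x,y\in W$, then they are adjacent in $M_K(D_\omega)$, where $D_\omega=\ant_K(\omega)\subseteq D$. We use induction on the length of $\omega$, and we may assume that $x$ and $y$ are non-adjacent in $K$. If $D_\omega=\ant_K(x,y)$, then the free entries of $\omega$ give a walk in $M_K(\ant_K(x,y))$ whose inner nodes avoid $W$, and so avoid $\ant_G(x,y)$. This contradicts (E1), by Lemma \ref{lem:moral}. Hence $D_\omega$ has a terminal component $\tau$ in $K$ that contains neither $x$ nor $y$. The walk visits $\tau$. Each of its sections in $\tau$ is a collider section and therefore meets $W$. The part of $\omega$ from $x$ to its first entry in $W\cap\tau$ is a shorter $W$-open walk, and so is the part from its last such entry to $y$. By induction, $x$ and $y$ both have neighbours in $\tau$ in $M_K(D_\omega)$. Lemma \ref{lem:term} proves the claim.

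Now take $W=\ant_G(A\cup B\cup C)$, so that $D=\ant_K(A\cup B\cup C)$. Every path of $M_G(W)$ is a path of $M_K(D)$. Conversely, let $x,y$ be successive nodes of $W$ on a path of $M_K(D)$. Then $x\not\perp_K y\mid W$ by Lemma \ref{lem:moral}. By Lemma \ref{lem:open} and the claim, they are adjacent in $M_K(D)$, and hence in $M_G(W)$. Thus $C$ separates $A$ from $B$ in both moral graphs or in neither.
\end{proof}

\paragraph{The general case.} The next theorem compares any two LMGs. Only the cyclic components contribute an exponential factor to the number of tests.

\begin{theorem}\label{thm:fpt}
Let $G$ and $K$ be LMGs on $V$. Every separation of $G$ holds in $K$ if and only if
\begin{equation}\label{eq:imp}
x\perp_G y\mid W\ \Longrightarrow\ x\perp_K y\mid W
\end{equation}
for all distinct $x,y$ and all sets $W=\ant_G(\{x,y,u,v\}\cup F)$, where $u,v\in V$ are arbitrary and $F$ is a possibly empty union of cyclic components of $G$.
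\end{theorem}
\begin{proof}
Necessity is clear. For sufficiency, we first show that \eqref{eq:imp} holds for every $G$-anterior set $W$ containing $x$ and $y$. Take a counterexample $(x,y,W)$ with $|W|$ least. An anterior set is generated by its terminal components, and $W$ is not of the listed form. Hence $W$ has three non-cyclic terminal components $\sigma_1,\sigma_2,\sigma_3$ in $G$ that contain neither $x$ nor $y$. Let $\omega$ be a $W$-open walk of $K$ from $x$ to $y$.

Each set $W_i=W\setminus\sigma_i$ is $G$-anterior, and $x\perp_G y\mid W_i$. By minimality $x\perp_K y\mid W_i$, so $\omega$ is not $W_i$-open. It must therefore have a collider section all of whose nodes in $W$ belong to $\sigma_i$. Call such a section an $i$-section. Discard the index $i$ for which the first $i$-section comes latest, and also the index for which the last $i$-section comes earliest. At least one index remains; call it $i$.

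There is a $j\ne i$ such that no $j$-section precedes the first $i$-section. Let $s\in\sigma_i$ be the first entry of that $i$-section which lies in $W$. The part of $\omega$ from $x$ to $s$ is $W_j$-open, so $x\not\perp_K s\mid W_j$. By minimality $x\not\perp_G s\mid W_j$. Hence $x$ and $s$ are adjacent in $M_G(W_j)$, and so in $M_G(W)$. The same argument from the other end gives $y$ a neighbour in $\sigma_i$ in $M_G(W)$. By Lemma \ref{lem:term}, $x\not\perp_G y\mid W$, a contradiction.

Now suppose that $A\not\perp_K B\mid C$, and put $W=\ant_G(A\cup B\cup C)$. Some path of $M_K(\ant_K(W))$ joins $A$ and $B$ and avoids $C$. Successive nodes $x,y$ of $W$ on this path satisfy $x\not\perp_K y\mid W$. By \eqref{eq:imp} they are adjacent in $M_G(W)$. Hence $A\not\perp_G B\mid C$.
\end{proof}

\section{Representational Markov equivalence and algorithms}

\paragraph{Notation for the section.} Throughout, $G$ is an arbitrary LMG and $K=G^*$. For a component $\tau$ of $K$, let $\bd(\tau)$ be the set of nodes $b$ with $b\hr t$ for some $t\in\tau$. Every edge between $\bd(\tau)$ and $\tau$ has an arrowhead at $\tau$. Call $\tau$ \emph{initial} if $\bd(\tau)=\varnothing$. Let $\tau^+$ be the undirected graph obtained from the skeleton on $\tau\cup\bd(\tau)$ by making $\bd(\tau)$ complete. Call $\tau$ \emph{decomposable} if $\tau^+$ is chordal, that is, if it has no chordless cycle with four or more nodes.

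An ordering of an undirected graph is \emph{perfect} if the earlier neighbours of each node form a complete set. A chordal graph has a perfect ordering that begins with any prescribed complete set, and maximum cardinality search finds one \citep{ty84}.

\subsection{Equivalence to directed acyclic graphs and maximal ancestral graphs}

\paragraph{Generating a MAG or a DAG.} Let $\mathcal T$ be a set of decomposable components of $K$ that includes all the non-initial components.

\begin{alg}\label{alg:mag}
Start from $K$. For each $\tau\in\mathcal T$:
\begin{enumerate}
\item Find a perfect ordering of $\tau^+$ that begins with $\bd(\tau)$.
\item Replace each line of $\tau$ by an arrow from its earlier to its later endpoint.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:mag}
If $G\equiv K$, then Algorithm \ref{alg:mag} generates a MAG $H\equiv G$ with the same arcs as $K$. Moreover, no minimal collider walk of $K$ contains a line.
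\end{lemma}
\begin{proof}
An anterior path of $H$ is an anterior path of $K$. If its endpoints lie in the same $\tau\in\mathcal T$, then it stays in $\tau$ and increases in the ordering. Hence $H$ is anterial. Its lines lie in unchanged initial components, so no arrowhead meets a line.

We apply Lemma \ref{lem:heads}. By Lemma \ref{lem:sec}, a section with two or more nodes on a minimal collider walk of $K$ would give a chordless cycle with at least four nodes in $\tau^+$, for a non-initial $\tau$. So these walks contain no lines, and (b) follows.

For (a), suppose that a minimal collider walk of $H$ has a new arrowhead $x\to t$ at an inner entry $t$, where $x,t\in\tau$. Since this edge is an arrow, $x$ is an endpoint, and we may suppose that the walk begins $x\to t\hl z$. Both $x$ and $z$ are earlier neighbours of $t$ in $\tau^+$, so they are equal or adjacent in $K$. Hence $z$ is not the last entry, and $t\arc z$ is an arc of $H$ and of $K$. Then $z\neq x$, and $x\arc z$ because $x$ and $t$ are in the same component of $K$. So $t$ can be deleted, contrary to minimality.

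Thus $H\equiv K$. As the skeletons agree, $H$ is maximal.
\end{proof}

\paragraph{Conditions for equivalence to a DAG or a MAG.} If $H$ is a MAG equivalent to $G$, Corollary \ref{cor:can} gives the following propagation rule.
\begin{description}
\item[(P)] If $\langle a,b,c\rangle$ is an unshielded non-collider of $K$ and $a\hr b$ in $H$, then $b\to c$ in $H$.
\end{description}
Indeed, the edge $bc$ has a tail at $b$ in $H$, and it cannot be a line.

\begin{theorem}\label{thm:dag}
Let $G$ be a loopless mixed graph.
\begin{description}
\item[(i)] $G$ is Markov equivalent to a MAG if and only if $G\equiv G^*$ and every non-initial component of $G^*$ is decomposable. The MAG can be chosen without lines if and only if the initial components are decomposable as well.
\item[(ii)] $G$ is Markov equivalent to a DAG if and only if $G^*$ has no arcs, all its components are decomposable, and (E1)--(E3) hold.
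\end{description}
\end{theorem}
\begin{proof}
(i) ($\Rightarrow$) Let $H\equiv G$ be a MAG. Then $G\equiv K$ by Corollary \ref{cor:can}. If $\tau$ is non-initial and $t\in\tau$, apply (P) along a shortest path from $\bd(\tau)$ through $\tau$ to $t$. This shows that $H$ has an arrowhead at $t$, so no line of $H$ meets $\tau$. For both assertions it now suffices to show that a component $\tau$ met by no line of $H$ is decomposable.

Suppose that $\tau^+$ has a chordless cycle with at least four nodes. If the cycle lies in $\tau$, then its V-configurations are unshielded non-colliders of $K$. Starting from any of its arrowheads in $H$, rule (P) makes it a directed cycle, which is impossible. Otherwise the cycle meets $\bd(\tau)$ in one node or in two consecutive nodes. It then gives a walk $b\hr t_1\lin\cdots\lin t_r\hl b'$ of $K$, with $r\ge2$, all of whose V-configurations are unshielded non-colliders. Rule (P) gives $t_r\to b'$ in $H$. This contradicts the arrowhead of $K$ at $t_r$.

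($\Leftarrow$) Apply Lemma \ref{lem:mag}, with $\mathcal T$ the set of non-initial components or the set of all components.

(ii) If $G$ is equivalent to a DAG, then $G\equiv K$ and $K$ has no arcs, by Corollary \ref{cor:can}. The other conditions follow from (i) and Theorem \ref{thm:chain}. Conversely, the conditions give $G\equiv K$ by Theorem \ref{thm:chain}. Algorithm \ref{alg:mag}, applied to all components, then gives an equivalent MAG with neither lines nor arcs.
\end{proof}

\subsection{Equivalence to chain graphs, undirected graphs and bidirected graphs}

For these classes the required graph is $K$ itself, or $K$ with all edges replaced by arcs.

\begin{prop}\label{prop:simple}
An LMG $G$ is Markov equivalent
\begin{description}
\item[(i)] to a CG if and only if $G^*$ has no arcs and (E1)--(E3) hold;
\item[(ii)] to a UG if and only if $G^*$ has only lines and (E1)--(E3) hold;
\item[(iii)] to a BG if and only if $G\equiv G^*$ and $G^*$ has no unshielded non-collider.
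\end{description}
\end{prop}
\begin{proof}
Parts (i) and (ii), and necessity in (iii), follow from Corollary \ref{cor:can} and Theorem \ref{thm:chain}. For sufficiency in (iii), let $H$ be the BG with the skeleton of $K$. Its minimal collider walks are chordless paths, so their V-configurations are colliders of $K$. Every walk of $H$ with at least one edge is a collider walk. Hence Lemma \ref{lem:heads} applies.
\end{proof}

\begin{coro}\label{cor:noarc}
If $G$ has no arcs, then $G^*$ has no arcs. Hence a directed graph, cyclic or not, that is equivalent to a maximal anterial graph is equivalent to a CG. If it is equivalent to a MAG without lines, then it is equivalent to a DAG.
\end{coro}
\begin{proof}
An inseparable pair $x,y$ is joined by a line, by an arrow, or by a walk $x\to\rho\leftarrow y$ with $\rho\subseteq\ant_G(x,y)$. In each case $x\le_G y$ or $y\le_G x$, so their edge in $G^*$ has a tail. The rest follows from Corollary \ref{cor:can} and Theorems \ref{thm:chain} and \ref{thm:dag}.
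\end{proof}

\subsection{Equivalence to regression chain graphs}

\paragraph{A counterexample to the earlier condition.} According to Theorem 4 of \citet{sad11}, a MAG is not equivalent to an RCG if it has a cycle of arcs and consistently directed arrows on which each configuration $i\arc j\to k$ is accompanied by an unshielded collider $\langle i,j,l\rangle$. Consider the MAG with edges
\[
i\arc j,\qquad j\to k,\qquad k\arc i,\qquad l\to j,\qquad l\to k .
\]
The cycle on $i,j,k$ is of this kind. However, the only non-trivial separation is $i\perp l\mid\varnothing$. The same is true of the DAG obtained by replacing the arcs with $i\to j$ and $i\to k$, and this DAG is an RCG. The cycle relies on arrowheads that the independence model does not require, which is why we state our condition in terms of $K$.

\paragraph{Generating an RCG.} Write $u\feeds v$ if there are nodes $u=u_0,u_1,\dots,u_m=v$, with $m\ge1$, such that each $u_{i-1}$ lies in $\bd(\tau_i)$, where $\tau_i$ is the component of $u_i$ in $K$. This relation is transitive. It depends on $v$ only through its component $\tau$, so we also write $u\feeds\tau$.

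An \emph{obstruction} is a chordless path $\langle a,t_1,\dots,t_m,c\rangle$ of $K$, with $m\ge1$, such that the $t_i$ lie in one component $\tau$, both $a\feeds\tau$ and $c\feeds\tau$, and the path is not a collider V-configuration.

Let $Q=\{v:v\feeds v\}$, and partition $Q$ into \emph{blocks} by the relation $u\feeds v\feeds u$. Each arc of $K$ lies within a block. For each component $\tau$, the set $Q\cap\tau$ lies within a block, and it is empty if $\tau$ is initial.

\begin{alg}\label{alg:rcg}
Start from $K$.
\begin{enumerate}
\item Run Algorithm \ref{alg:mag}, using for each $\tau\in\mathcal T$ an ordering that begins with $\bd(\tau)$ followed by $Q\cap\tau$.
\item Replace every edge within a block by an arc.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:rcg}
If $G\equiv K$ and $K$ has no obstruction, then the orderings in Algorithm \ref{alg:rcg} exist, and the algorithm generates an RCG $R\equiv G$.
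\end{lemma}
\begin{proof}
Let $w\in Q\cap\tau$ and $u\in\bd(\tau)\cup(Q\cap\tau)$ be distinct. If they were non-adjacent, a shortest path from $u$ through $\tau$ to $w$ would be an obstruction, since its last edge is a line. So $\bd(\tau)\cup(Q\cap\tau)$ is complete in $\tau^+$, and the orderings exist. Let $H$ be the MAG produced by step 1. The construction has two consequences:
\begin{description}
\item[(R1)] if $u\hr v$ in $R$, and $u,v$ lie in different components of $K$, then $u\feeds v$;
\item[(R2)] if $u\hr v$ in $R$, with $u\in\tau$ and $v\in Q\cap\tau$, then $u\in Q\cap\tau$.
\end{description}

\emph{$R$ is an RCG.} Step 2 adds arrowheads only in non-initial components, so no arrowhead meets a line. Consider a cycle $v_0\hr v_1\hr\cdots\hr v_0$ of $R$. If it lies in one component $\tau$ of $K$, then it meets $Q$, since otherwise it is a directed cycle of $H$. By (R2) it lies in $Q\cap\tau$. If it meets several components, cut it into maximal runs within components. By (R1), the last node of each run is related by $\feeds$ to the last node of the next run. These last nodes therefore lie in one block, and by (R2) so does the whole cycle. In both cases all edges of the cycle are arcs.

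\emph{$R$ is equivalent to $K$.} Condition (b) of Lemma \ref{lem:heads} holds by the last statement of Lemma \ref{lem:mag}. For (a), take a minimal collider walk of $R$. Its inner entries are joined by arcs. Since $R$ is an RCG, any edge of $R$ between an entry and an inner entry has an arrowhead at the latter. A repetition or a chord would thus allow a deletion, so the walk is a chordless path. It remains to show that an unshielded collider $\langle a,b,c\rangle$ of $R$ is a collider of $K$. If $b\notin Q$, then it is a collider of $H$, and so of $K$ by Corollary \ref{cor:can}. If $b\in Q$, then (R1) and (R2) give $a\feeds b$ and $c\feeds b$. As the path is not an obstruction, it is a collider of $K$.
\end{proof}

\paragraph{Conditions for equivalence to an RCG.} The conditions used by the algorithm cannot be weakened.

\begin{theorem}\label{thm:rcg}
A loopless mixed graph $G$ is Markov equivalent to an RCG if and only if $G\equiv G^*$, every non-initial component of $G^*$ is decomposable, and $G^*$ has no obstruction.
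\end{theorem}
\begin{proof}
($\Rightarrow$) Let $R\equiv G$ be an RCG. The first two conditions follow from Theorem \ref{thm:dag}. If $u\in\bd(\tau)$ and $v\in\tau$, then by (P) a shortest path from $u$ through $\tau$ to $v$ has the form $u\hr\cdots\hr v$ in $R$. Hence $R$ has a walk of this form whenever $u\feeds v$. If $u$ and $v$ are also adjacent, then the definition of an RCG excludes both $u\lin v$ and $u\leftarrow v$, so $u\hr v$ in $R$.

Suppose that $\langle a,t_1,\dots,t_m,c\rangle$ is an obstruction. By what we have just shown, $a\hr t_1$ and $t_m\hl c$ in $R$. All V-configurations of the path are unshielded non-colliders of $K$: for $m=1$ by definition, and for $m\ge2$ because each contains a line. Rule (P) gives $t_m\to c$ in $R$, a contradiction.

($\Leftarrow$) This is Lemma \ref{lem:rcg}, with $\mathcal T$ the set of non-initial components.
\end{proof}

\begin{coro}
A MAG $H$ is Markov equivalent to an RCG if and only if $H^*$ has no obstruction.
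\end{coro}
\begin{proof}
The other two conditions hold by Theorem \ref{thm:dag}(i).
\end{proof}

\subsection{Complexity of representational Markov equivalence}

The exponential time hypothesis \citep{ip01} implies that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$ times a polynomial in the length of the formula.

\begin{theorem}\label{thm:cx}
Consider the problem of deciding whether an LMG with $n$ nodes and $\kappa$ cyclic components is Markov equivalent to a member of a fixed class.
\begin{description}
\item[(i)] For DAGs, CGs and UGs, it can be solved in time $O(n^5)$.
\item[(ii)] For BGs, RCGs, MAGs without lines, MAGs and maximal anterial graphs, it can be solved in time $O(2^\kappa n^6)$, and in time $O(n^5)$ if the given graph has no arcs.
\item[(iii)] For each class in (ii) it is coNP-complete, even for given graphs without lines. Under the exponential time hypothesis it cannot be solved in time $2^{o(\kappa)}n^{O(1)}$.
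\end{description}
In (i) and (ii), an equivalent member of the class is found within the same time if one exists.
\end{theorem}
\begin{proof}
(i) and (ii). A separation can be tested in time $O(n^2)$ by a graph search. Its states record the current node, whether the current section was entered through an arrowhead, and whether that section has met the conditioning set. All the sets $Z_G(x,y)$ are found with $O(n^3)$ tests, after which $\preceq$ takes time $O(n^4)$. So computing $K$ and checking (E1)--(E3) take time $O(n^5)$.

Chordality tests, the relation $\feeds$ and Algorithms \ref{alg:mag} and \ref{alg:rcg} take time $O(n^3)$. To find obstructions, consider each $\tau$ and each non-adjacent pair $a,c$ with $a\feeds\tau$ and $c\feeds\tau$. For $m=1$, inspect the nodes of $\tau$ adjacent to both. An obstruction with $m\ge2$ exists exactly when some path joins $a$ and $c$ through the other nodes of $\tau$. This takes time $O(n^5)$ in all.

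Finally, $K$ has no cyclic components, so Theorem \ref{thm:fpt}, applied in both directions, decides $G\equiv K$ with $O(2^\kappa n^4)$ tests. If $G$ has no arcs, Corollary \ref{cor:noarc} allows us to use Theorem \ref{thm:chain} instead.

(iii) In a negative instance, either $K$ fails a condition that is checked in polynomial time, or there is a separation on which $G$ and $K$ differ. So the problems are in coNP.

\emph{Construction.} Let $\varphi$ be a 3-CNF formula with variables numbered $1,\dots,N$, where $N\ge4$, and let $L$ be the set of the $2N$ literals. Let $\Gamma$ be the undirected graph on $L$ in which distinct literals are adjacent if the numbers of their variables differ by at most one. Let $\mathcal S$ consist of all three-element subsets of $L$ and, for each clause, the set of literals not in that clause. The graph $G$ has node set $L\times\mathcal S$ and edges
\begin{align*}
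(p,S)&\to(p,T)&&\text{for all }p\in L\text{ and all distinct }S,T\in\mathcal S,\\
(p,S)&\arc(q,S)&&\text{for all }S\in\mathcal S\text{ and all }p,q\in S\text{ adjacent in }\Gamma.
\end{align*}
It has polynomial size and no lines, and $\kappa=2N$. Let $H$ be the BG on the same nodes in which two distinct nodes are adjacent if their literals are equal or adjacent in $\Gamma$.

\emph{Separations of the two graphs.} Nodes with the same literal are adjacent in both graphs. Let $x$ and $y$ have literals $p\ne q$, and let $P$ be the set of literals of $C\cup\{x,y\}$. Then $\ant_G(C\cup\{x,y\})=P\times\mathcal S$, and
\begin{description}
\item[(S1)] $x\not\perp_H y\mid C$ if and only if a path of $\Gamma$ inside $P$ joins $p$ and $q$;
\item[(S2)] $x$ and $y$ are adjacent in $M_G(P\times\mathcal S)$ if and only if, for some $S\in\mathcal S$, a path of $\Gamma$ inside $P\cap S$ joins $p$ and $q$.
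\end{description}
Statement (S1) holds because a walk of a BG between nodes outside $C$ is connecting exactly when its inner entries lie in $C$. For (S2), the arcs of a collider walk of $G$ are consecutive, so they share one set $S$, and only arcs change the literal. Conversely, a path inside $P\cap S$ gives the collider walk $x\to(p,S)\arc\cdots\arc(q,S)\leftarrow y$, where the first arrow is omitted if $x=(p,S)$ and the last if $y=(q,S)$.

If $|P|\le3$, the conditions in (S1) and (S2) coincide. Hence $G$ and $H$ have the same separable pairs and the same sets $Z(x,y)$, and so $G^*=H^*\equiv H$. By Corollary \ref{cor:can}, $G$ is equivalent to a maximal anterial graph only if $G\equiv H$. Every class in (ii) contains $H$. For each of them, therefore, the answer is positive exactly when $G\equiv H$. We show that this happens exactly when $\varphi$ is unsatisfiable.

\emph{Satisfiable formulas.} The set $P$ of true literals of a satisfying assignment induces a path in $\Gamma$. It has more than three elements and meets every clause, so it lies in no $S\in\mathcal S$. Let $x$ and $y$ be nodes whose literals are the ends of this path. By (S1) and (S2), the statement $x\perp y\mid P\times\mathcal S$ holds in $G$ and fails in $H$.

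\emph{Unsatisfiable formulas.} We claim that every chordless path of $\Gamma$ lies in some $S\in\mathcal S$. This is clear for paths with at most three nodes. A longer chordless path cannot contain both literals of a variable, since these are adjacent and have the same other neighbours. So all its literals are true under some assignment. That assignment falsifies a clause, and the path avoids the literals of that clause. This proves the claim, and so the conditions in (S1) and (S2) coincide for every $P$. Thus $M_G(P\times\mathcal S)$ is a disjoint union of complete graphs, one for each connected component of the subgraph of $\Gamma$ induced by $P$. By Lemma \ref{lem:moral}, $G$ and $H$ agree on all statements $x\perp y\mid C$, and hence $G\equiv H$.

This proves coNP-hardness. The last assertion follows from $\kappa=2N$.
\end{proof}

By the results of \citet{ms26}, the graphs equivalent to a maximal anterial graph are those they call essentially separable. Part (iii) therefore also shows that recognising these graphs is coNP-complete.

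\section{Summary}

\paragraph{Summary of the conditions.} An LMG $G$ is Markov equivalent to a member of a class in Table \ref{tab} exactly when $G\equiv G^*$ and $G^*$ satisfies the condition in that row. In the first three rows, $G\equiv G^*$ amounts to (E1)--(E3). In the other rows it is decided by Theorem \ref{thm:fpt}. It holds automatically when $G$ is a MAG or any other maximal anterial graph.

\paragraph{Summary of the complexity.} Every row is decided in polynomial time if $G$ has no arcs, or if it has $O(\log n)$ cyclic components. The hard instances thus need both arcs and many cyclic components.

\begin{table}[ht]
\centering
\caption{\small Representational Markov equivalence for an arbitrary loopless mixed graph $G$.}\label{tab}
\medskip
{\small
\begin{tabular}{|l|p{7.2cm}|l|}
\hline
Target class & Condition on $G^*$ & Complexity\\\hline
UG & Only lines & $O(n^5)$\\
CG & No arcs & $O(n^5)$\\
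DAG & No arcs; all components decomposable & $O(n^5)$\\\hline
BG & No unshielded non-collider & coNP-complete\\
RCG & Non-initial components decomposable; no obstruction & coNP-complete\\
MAG without lines & All components decomposable & coNP-complete\\
MAG & Non-initial components decomposable & coNP-complete\\
Maximal anterial & None & coNP-complete\\\hline
\end{tabular}}
\end{table}

\begin{thebibliography}{99}
\bibitem[Ali et al.(2009)]{ali09} Ali, R. A., Richardson, T. S. \& Spirtes, P. (2009). Markov equivalence for ancestral graphs. \emph{Ann. Statist.} {\bf 37}, 2808--2837.

\bibitem[Andersson et al.(1997)]{amp97} Andersson, S. A., Madigan, D. \& Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. \emph{Scand. J. Statist.} {\bf 24}, 81--102.

\bibitem[Claassen \& Mooij(2023)]{cla23} Claassen, T. \& Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. arXiv:2309.03092.

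\bibitem[Drton \& Richardson(2008)]{dr08} Drton, M. \& Richardson, T. S. (2008). Graphical methods for efficient likelihood inference in Gaussian covariance models. \emph{J. Mach. Learn. Res.} {\bf 9}, 893--914.

\bibitem[Frydenberg(1990)]{fry90} Frydenberg, M. (1990). The chain graph Markov property. \emph{Scand. J. Statist.} {\bf 17}, 333--353.

\bibitem[Hu \& Evans(2020)]{hu20} Hu, Z. \& Evans, R. (2020). Faster algorithms for Markov equivalence. arXiv:2007.02310.

\bibitem[Impagliazzo \& Paturi(2001)]{ip01} Impagliazzo, R. \& Paturi, R. (2001). On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} {\bf 62}, 367--375.

\bibitem[Lauritzen \& Sadeghi(2018)]{ls18} Lauritzen, S. \& Sadeghi, K. (2018). Unifying Markov properties for graphical models. \emph{Ann. Statist.} {\bf 46}, 2251--2278.

\bibitem[Meek \& Sadeghi(2026)]{ms26} Meek, C. \& Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

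\bibitem[Mogensen \& Hansen(2020)]{mh22} Mogensen, S. W. \& Hansen, N. R. (2020). Graphical modeling of stochastic processes driven by correlated errors. arXiv:2005.07568.

\bibitem[Pearl \& Wermuth(1994)]{pw94} Pearl, J. \& Wermuth, N. (1994). When can association graphs admit a causal interpretation? In \emph{Selecting Models from Data}, 205--214. Springer, New York.

\bibitem[Richardson(1997)]{ric97} Richardson, T. (1997). A characterization of Markov equivalence for directed cyclic graphs. \emph{Internat. J. Approx. Reason.} {\bf 17}, 107--162.

\bibitem[Richardson \& Spirtes(2002)]{rs02} Richardson, T. \& Spirtes, P. (2002). Ancestral graph Markov models. \emph{Ann. Statist.} {\bf 30}, 962--1030.

\bibitem[Sadeghi(2011)]{sad11} Sadeghi, K. (2011). Markov equivalences for subclasses of loopless mixed graphs. arXiv:1110.4539.

\bibitem[Sadeghi(2016)]{sad16} Sadeghi, K. (2016). Marginalization and conditioning for LWF chain graphs. \emph{Ann. Statist.} {\bf 44}, 1792--1816.

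\bibitem[Sonntag \& Pe\~na(2015)]{son15} Sonntag, D. \& Pe\~na, J. M. (2015). Chain graph interpretations and their relations revisited. \emph{Internat. J. Approx. Reason.} {\bf 58}, 39--56.

\bibitem[Studen\'y \& Bouckaert(1998)]{sb98} Studen\'y, M. \& Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. \emph{Ann. Statist.} {\bf 26}, 1434--1495.

\bibitem[Tarjan \& Yannakakis(1984)]{ty84} Tarjan, R. E. \& Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. \emph{SIAM J. Comput.} {\bf 13}, 566--579.

\bibitem[Zhang \& Spirtes(2005)]{zs05} Zhang, J. \& Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed maximal ancestral graphs. In \emph{Proc. 21st Conference on Uncertainty in Artificial Intelligence}.

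\bibitem[Zhao et al.(2005)]{zhao05} Zhao, H., Zheng, Z. \& Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. \emph{Sci. China Ser. A} {\bf 48}, 548--562.
\end{thebibliography}

\end{document}
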